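# Une borne minimax pour le recyclage dans les méthodes d'acceptation-rejet

Claude

*Autonomous unpublished manuscript*

Statistiques/*Statistics*

**Résumé –** On arrête un algorithme d'acceptation-rejet, de densité cible $f$ sur $\mathbb R^d$ et de fonction d'acceptation $\omega$, à la $n$-ième acceptation. Soient $I=\mathbb E_f[h]$ et $V=\mathbb E_f[\omega(h-I)^2]$. Pour $n\ge10$, l'erreur quadratique moyenne de l'estimateur autonormalisé ne dépasse jamais $V/(n-1)$. Aucun estimateur n'utilisant $h$ qu'aux points simulés ne garantit une meilleure constante pour tous les algorithmes.

# A minimax bound for recycling in accept-reject methods

**Abstract –** *An accept-reject sampler with target density $f$ on $\mathbb R^d$ and acceptance function $\omega$ is stopped at its $n$-th acceptance. Let $I=\mathbb E_f[h]$ and $V=\mathbb E_f[\omega(h-I)^2]$. For $n\ge10$, we prove that the self-normalised average of all proposals has mean squared error at most $V/(n-1)$, for every sampler and every integrable $h$. No estimator that sees $h$ only at the simulated points can guarantee a smaller multiple of $V$ for all samplers, or less than $V/n$ for any single sampler. For $n\ge21$, an unbiased linear-time variant guarantees $V/(n-3)$. The recycling estimators of Casella and Robert satisfy no such bound.*

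**Version française abrégée. —** Casella et Robert [2] ont proposé d'inclure les valeurs rejetées dans l'estimation de $I$. Nous déterminons jusqu'où peut aller un tel recyclage, dans le pire des cas et à $n$ fixé. Notons $z_1,\dots,z_N$ les valeurs proposées et $S=\sum_i\omega(z_i)$. Pour un estimateur $\delta$ qui n'accède à $h$ que par les $h(z_i)$, soit $C(\delta)$ la plus petite constante telle que $\mathbb E[(\delta-I)^2]\le C(\delta)V$ pour toute fonction $h$.

Un argument bayésien donne $C(\delta)\ge\mathbb E[1/S]\ge1/n$. Le résultat principal est une majoration presque identique pour $\delta^{SN}=\sum_i\omega(z_i)h(z_i)/S$ : si $n\ge5$,
$$C(\delta^{SN})\le\mathbb E[1/S]+\frac{3(n+9)}{(n-1)(n-3)}\Big(\frac1{n-1}-\mathbb E[1/S]\Big).$$
La meilleure constante valable pour tous les algorithmes est donc exactement $1/(n-1)$ dès que $n\ge10$. L'estimateur $\delta^{SN}$ ne l'atteint pas pour $n=2,3,4$, et les cas $5\le n\le9$ restent ouverts.

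---

**1. The Accept–Reject Run.–** Casella and Robert [2] asked what can be gained from the rejected values when the simulation itself is left untouched. We compute the limit of such post-processing, in a worst-case sense and for finite samples.

A *sampler* is a triple $(f,g,M)$, where $f$ and $g$ are densities on $\mathbb R^d$ with $f\le Mg$. Put $\rho=1/M$ and $\omega=f/Mg$, with $\omega=0$ where $g=0$. Thus $\mathbb E_g[\omega\varphi]=\rho\,\mathbb E_f[\varphi]$. The algorithm draws independent $z_i\sim g$ and $u_i\sim\mathcal U([0,1])$, and accepts $z_i$ when $u_i\le\omega_i=\omega(z_i)$. It stops at the $n$-th acceptance, after $N=n+t$ proposals. The run splits into $n$ i.i.d. *cycles*, each ending with an acceptance.

For $h\in L^1(f)$, set
$$I=\mathbb E_f[h],\qquad Y=\omega\,(h-I),\qquad V=\mathbb E_f[\omega(h-I)^2].$$
We assume $V<\infty$, since our upper bounds are otherwise trivial. Note that
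$$\mathbb E_g[Y]=0,\qquad \mathbb E_g[Y^2]=\rho V,\qquad V\le\operatorname{var}_f(h).$$

A *recycling rule* $\delta$ is any measurable function of $(z_i,u_i,h(z_i))_{i\le N}$. It may be biased, nonlinear or costly, and it may depend on $f,g,M$ and $n$. For a given sampler, let $C(\delta)$ be the smallest constant $C$ such that
$$\mathbb E[(\delta-I)^2]\le C\,V\quad\text{for every }h,\tag{1.1}$$
with $C(\delta)=\infty$ if there is none.

Our results rest on the joint distribution of
$$S=\sum_{i=1}^N\omega_i\qquad\text{and}\qquad A=\sum_{i=1}^N Y(z_i).$$
For $s\ge0$, define
$$L=\mathbb E_f[e^{-s\omega}],\qquad b=\frac{\mathbb E_f[\omega e^{-s\omega}]}{L},\qquad \theta=\frac1{L(s)}\int_0^sL(x)\,dx .$$
The function $b$ is nonincreasing, because $-b'$ is a variance. With $\beta=\mathbb E_f[\omega]$, we have
$$\theta'=1+\theta b,\qquad 0<b\le\beta\le1 .\tag{1.2}$$
Hence $s\mapsto\theta$ is an increasing bijection of $[0,\infty)$, and $s<\theta\le e^s-1$ for $s>0$. Finally, let
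$$q(w)=(1+\theta w)e^{-sw},\qquad p(w)=\frac{q(w)-1}{w}.$$
Both functions are bounded on $(0,1]$. Inside expectations, functions of $w$ are evaluated at $\omega$.

**Lemma 1.1. –** *For $s>0$, we have $\mathbb E_f[p]=0$,*
$$\mathbb E[e^{-sS}]=(1+\theta)^{-n}\qquad\text{and}\qquad \mathbb E[A^2e^{-sS}]=\frac{n\Lambda}{(1+\theta)^{n+1}L},$$
*where, with $U=\mathbb E_f[pY]$ and $\bar Y=\mathbb E_f[Ye^{-s\omega}]/L$,*
$$\Lambda=V+\mathbb E_f[pY^2]-2\bar YU+\frac{(n+1)U^2}{(1+\theta)L}.\tag{1.3}$$

*Proof.* – We have $\mathbb E_g[1-e^{-s\omega}]=\rho\int_0^sL=\theta\,\mathbb E_g[\omega e^{-s\omega}]$, so $\mathbb E_g[q]=1$. Moreover,
$$\mathbb E_g[q\varphi]=\mathbb E_g[\varphi]+\rho\,\mathbb E_f[p\varphi],\tag{1.4}$$
and $\varphi=1$ gives $\mathbb E_f[p]=0$.

Consider a second sampler, with proposal density $qg$ and acceptance function $\tilde\omega=(1+\theta)\omega/(1+\theta\omega)$. Write $\tilde{\mathbb E}$ for its expectations. Since
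$$q\tilde\omega=(1+\theta)e^{-s\omega}\omega,\qquad q(1-\tilde\omega)=e^{-s\omega}(1-\omega),$$
its acceptance rate is $\tilde\rho=\rho(1+\theta)L$. The likelihood ratio of its proposals and decisions to those of the original run is $(1+\theta)^ne^{-sS}$. This gives the formula for $\mathbb E[e^{-sS}]$, and also $\mathbb E[A^2e^{-sS}]=(1+\theta)^{-n}\tilde{\mathbb E}[A^2]$.

Let $A_1$ be the sum of $Y$ over one cycle. It is square integrable, because $Y$ is and the cycle length is geometric. Conditioning on the first proposal and decision gives
$$a:=\tilde{\mathbb E}[A_1]=\frac{\tilde{\mathbb E}[Y]}{\tilde\rho},\qquad \tilde\rho\,\tilde{\mathbb E}[A_1^2]=\tilde{\mathbb E}[Y^2]+2a\,\tilde{\mathbb E}[(1-\tilde\omega)Y].$$
As $\tilde{\mathbb E}[\tilde\omega Y]=\tilde\rho\bar Y$, it follows that
$$\tilde{\mathbb E}[A^2]=n\tilde{\mathbb E}[A_1^2]+n(n-1)a^2=n\Big\{\frac{\tilde{\mathbb E}[Y^2]}{\tilde\rho}-2a\bar Y+(n+1)a^2\Big\}.$$
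By (1.4), $\tilde{\mathbb E}[Y]=\rho U$ and $\tilde{\mathbb E}[Y^2]=\rho(V+\mathbb E_f[pY^2])$. Substitution yields (1.3). ∎

In particular, $\mathbb E[1/S]=\int_0^\infty(1+\theta)^{-n}ds$. Changing variables and using (1.2), we get, for $n\ge2$,
$$\frac1n\le\int_0^\infty\frac{d\theta}{(1+\theta)^n(1+\beta\theta)}\le\mathbb E[1/S]\le\frac1{n-1}.\tag{1.5}$$

**2. The Best Possible Guarantee.–** Let $\delta^{AR}$ be the average of $h$ over the accepted values. Integrating out all the $u_i$ produces the Rao–Blackwellised estimator $\delta^{RB}$ of [3]. Integrating them out term by term produces the cheaper $\delta^{IAR}$ of [2]. The proof in [2] that $\delta^{IAR}$ improves on $\delta^{AR}$ assumes $I=0$, which is a real restriction because its weights need not sum to one. Rescaled versions are studied in [4], and asymptotic comparisons with importance sampling appear in [5] and [11].

We use the classical self-normalised estimator
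$$\delta^{SN}=\frac1S\sum_{i=1}^N\omega_ih(z_i)=I+\frac AS,$$
whose asymptotic variance is $V/n$. For a fixed number of proposals, its error is bounded in [1] and [6], under further moment conditions and with constants that do not match the asymptotic variance. It is optimal up to a constant factor over certain bounded classes [8].

Sharper results are known in two neighbouring problems. For ratio estimators stopped when the denominator first exceeds a threshold, Wald's identities give a bound with the correct leading term [7]. That argument does not apply here, as $S$ can be arbitrarily small. For the estimation of a probability by inverse binomial sampling, a minimax estimator with relative squared error below $1/(n-1)$ is given in [9].

We begin with the lower bound. The device of making a deterministic integrand look like noise, through a prior on a fine partition, is standard; see [12] for its use in importance sampling.

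**Proposition 2.1. –** *For $n\ge2$, every sampler and every recycling rule,*
$$C(\delta)\ge\mathbb E[1/S]\ge1/n .$$
*This remains true if (1.1) is required only for bounded $h$.*

*Proof.* – Suppose that (1.1) holds for bounded $h$ with $C<\infty$. Fix $\eta>0$ and split $\mathbb R^d$ into $k$ cells of $g$-probability $1/k$. Independently of the run and of each other, draw $\mu\sim\mathcal N(0,1/\eta)$ and $\varepsilon_1,\dots,\varepsilon_k\sim\mathcal N(0,1)$. Define the bounded function
$$h(z)=\mu+\frac{\varepsilon_j}{\sqrt{\omega(z)+\eta}}\qquad\text{for $z$ in cell $j$.}$$

Each cell has $f$-probability at most $M/k$, so $\mathbb E[(I-\mu)^2]\le r^2$, where $r^2=M/(k\eta)$. Minkowski's inequality gives first $\mathbb E[V]^{1/2}\le1+r$, and then
$$\mathbb E[(\delta-\mu)^2]^{1/2}\le\sqrt C\,(1+r)+r .$$

Let $G_k$ be the event that $z_1,\dots,z_N$ lie in distinct cells. For every integer $l$, $P(G_k^c)\le P(N>l)+l^2/k$, so $P(G_k)\to1$. Given a run in $G_k$ and given $\mu$, the $h(z_i)$ are independent $\mathcal N(\mu,1/(\omega_i+\eta))$ variables. The posterior variance of $\mu$ is therefore $1/\{S+(N+1)\eta\}$, and
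$$\mathbb E[(\delta-\mu)^2]\ge\mathbb E\Big[\frac{\mathbb I_{G_k}}{S+(N+1)\eta}\Big].$$
Letting $k\to\infty$ and then $\eta\downarrow0$ gives $C\ge\mathbb E[1/S]$. We conclude by (1.5). ∎

Our main result is that $\delta^{SN}$ nearly attains this bound for each sampler.

**Proposition 2.2. –** *For $n\ge5$ and every sampler,*
$$C(\delta^{SN})\le\mathbb E[1/S]+\gamma_n\Big(\frac1{n-1}-\mathbb E[1/S]\Big),\qquad \gamma_n=\frac{3(n+9)}{(n-1)(n-3)} .$$

*Proof.* – If $V=0$, then $A=0$ almost surely. Otherwise, rescale $h$ so that $V=\mathbb E_f[Y^2/\omega]=1$. For $s>0$, put
$$D=\theta-s>0,\qquad Q=\mathbb E_f[q]=L\theta'\ge L .$$
Using $S^{-2}=\int_0^\infty se^{-sS}ds$ and Lemma 1.1, and taking $\theta$ as the variable, we find
$$\mathbb E[(\delta^{SN}-I)^2]=n\int_0^\infty\frac{s\Lambda}{Q}\,\frac{d\theta}{(1+\theta)^{n+1}} .\tag{2.1}$$
Fubini's theorem also gives
$$\mathbb E[1/S]=n\int_0^\infty\frac{s\,d\theta}{(1+\theta)^{n+1}},\qquad \frac1{n-1}-\mathbb E[1/S]=n\int_0^\infty\frac{D\,d\theta}{(1+\theta)^{n+1}} .\tag{2.2}$$
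We must therefore bound $s\Lambda/Q-s$ by a multiple of $D$. Steps 1 to 3 show that
$$\frac{s\Lambda}{Q}\le s+D\,H(\theta),\qquad H(\theta)=\theta+\frac{(n+1)\theta^3}{(1+\theta)(2+\theta)},\tag{2.3}$$
and Step 4 integrates this inequality.

*Step 1: bounds on $Q$ and $D$.* Let $\Phi(y)=1-(1+y)e^{-y}$ and $\kappa(w)=\Phi(sw)/w$. Then
$$p(w)=De^{-sw}-\kappa(w),\qquad \kappa(w)\ge\tfrac12s^2we^{-sw},\qquad \mathbb E_f[\kappa]=DL,\tag{2.4}$$
the last identity being $\mathbb E_f[p]=0$. Consequently,
$$1-Q=-\mathbb E_f[\omega p]=\mathbb E_f[(1-\omega)p]\le DL(1-b)\le DQ(1-b),$$
that is,
$$1/Q\le1+D(1-b)\le1+D.\tag{2.5}$$
Since $e^y-1-y\le y^2$ on $[0,1]$, we have $\kappa(w)\le s^2we^{-sw}$ when $s\le1$. By (2.4),
$$D\le bs^2\qquad\text{for }s\le1.\tag{2.6}$$

*Step 2: the first three terms of $\Lambda$.* From $\mathbb E_f[p]=0$ and the definition of $\bar Y$,
$$U=\mathbb E_f[p(Y-\bar Y)]=-\mathbb E_f[\kappa(Y-\bar Y)] .$$
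As $2\bar Y(Y-\bar Y)\le Y^2/2$, this gives $-2\bar YU\le\frac12\mathbb E_f[\kappa Y^2]$. By (2.4) and $\mathbb E_f[Y^2/\omega]=1$,
$$\mathbb E_f[pY^2]-2\bar YU\le\sup_{w\ge0}\,e^{-sw}\big(Dw-\tfrac14s^2w^2\big).$$
Put $x=D/s$, $y=sw$ and $c=x^2/(1+x)=D^2/(s\theta)$. Then
$$xy-\frac{y^2}4-cy=\frac{xy}{1+x}-\frac{y^2}4\le\frac{x^2}{(1+x)^2}\le c .$$
Hence $xy-y^2/4\le c(1+y)\le ce^y$, and the supremum is at most $c$. With (2.5), we obtain
$$\begin{aligned}\frac sQ\big(1+\mathbb E_f[pY^2]-2\bar YU\big)&\le s+sD(1-b)+\frac{D^2(1+D)}\theta\\&=s+D\Big\{\theta-sb+\frac{D(1-s)}\theta\Big\}\\&\le s+D\theta .\end{aligned}\tag{2.7}$$
The last inequality is clear for $s\ge1$. For $s<1$, (2.6) gives $D(1-s)/\theta\le D/s\le sb$.

*Step 3: the last term of $\Lambda$.* We have $q'(w)=-s\theta(w-w_0)e^{-sw}$, where $w_0=D/(s\theta)>0$. Also $q(1)\le1=q(0)$, because $\theta\le e^s-1$. So $w_0<1$, and on $[0,1]$ the function $q$ has maximum $q(w_0)$ and minimum $q(1)$. Their difference is
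$$q(w_0)-q(1)=s\theta\int_{w_0}^1(w-w_0)e^{-sw}dw\le s\theta\int_0^1ve^{-sv}dv=\frac{\theta\,\Phi(s)}s .$$
We now use in turn the Cauchy–Schwarz inequality, $\mathbb E_f[p]=0$ and $p\le De^{-s\omega}$:
$$U^2\le\mathbb E_f[\omega p^2]=\mathbb E_f[(q-q(1))\,p]\le\frac{\theta\,\Phi(s)}s\,DL .$$
By (2.5),
$$\frac sQ\,\frac{(n+1)U^2}{(1+\theta)L}\le(n+1)\,D\,\frac{\theta}{1+\theta}\,\Phi(s)(1+D).\tag{2.8}$$

We claim that $\Phi(s)(1+D)\le\psi(\theta)$, where $\psi(x)=x^2/(2+x)$. If $s\ge3$, the left side is at most $1+D\le\theta-2\le\psi(\theta)$. If $s\le3$, convexity gives $\psi(\theta)\ge\psi(s)+D\psi'(s)$, so two inequalities suffice.

- The inequality $\Phi(s)\le\psi(s)$ is equivalent to $e^{-s}\ge(2-s)/(2+s)$, that is, to $\tanh(s/2)\le s/2$.
- The inequality $\Phi(s)\le\psi'(s)$ is equivalent to $s\le\log(1+s)+2\log(1+s/2)$. This holds at $s=0$ and at $s=3$, since $e^3<25$. It then holds on $[0,3]$ by concavity.

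This proves the claim. Adding (2.7) and (2.8) gives (2.3).

*Step 4: integration.* By (1.2), $dD/d\theta=\theta K(\theta)$, where $K=1/(\theta+1/b)$ is nonincreasing in $\theta$. Therefore
$$D/\theta^2=\int_0^1vK(v\theta)\,dv$$
is bounded and nonincreasing, while $H$ is increasing. Apply Chebyshev's covariance inequality under the density
$$\pi(\theta)=\theta^2(1+\theta)^{-n-1}/B(3,n-2).$$
It yields
$$\int_0^\infty\frac{D\,H(\theta)\,d\theta}{(1+\theta)^{n+1}}\le\mathbb E_\pi[H]\int_0^\infty\frac{D\,d\theta}{(1+\theta)^{n+1}} .\tag{2.9}$$

Let $X\sim\mathcal Be(n-4,6)$, which has mean $(n-4)/(n+2)$. The substitution $x=1/(1+\theta)$ and Jensen's inequality give
$$\begin{aligned}\mathbb E_\pi[H]&=\frac3{n-3}+\frac{(n+1)B(6,n-4)}{B(3,n-2)}\,\mathbb E\Big[\frac X{1+X}\Big]\\&\le\frac3{n-3}+\frac{60}{(n-3)(n-4)}\cdot\frac{n-4}{2n-2}=\gamma_n .\end{aligned}$$
The result follows from (2.1), (2.2), (2.3) and (2.9). ∎

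**Corollary 2.3. –** *For $n\ge5$ and every sampler,*
$$C(\delta^{SN})\le\Big(1+\frac{\gamma_n}{n-1}\Big)\inf_\delta C(\delta).\tag{2.10}$$
*For $n\ge10$,*
$$\sup_{(f,g,M)}\ \inf_\delta\,C(\delta)=\sup_{(f,g,M)}C(\delta^{SN})=\frac1{n-1},\tag{2.11}$$
*where the suprema range over samplers in all dimensions. They are unchanged if $M$ is required to be the smallest valid bound.*

*Proof.* – By (1.5), $0\le1/(n-1)-\mathbb E[1/S]\le\mathbb E[1/S]/(n-1)$. With Propositions 2.1 and 2.2, this gives (2.10).

For $n\ge10$ we have $n^2-7n-24>0$, that is, $\gamma_n<1$. Hence $C(\delta^{SN})\le1/(n-1)$.

Conversely, let $f$ be standard normal on $\mathbb R^d$, and let $g$ be centred normal with twice its covariance. The smallest valid bound is $M=2^{d/2}$, for which $\beta=(2/3)^{d/2}$. By (1.5), $\mathbb E[1/S]\to1/(n-1)$ as $d\to\infty$, and Proposition 2.1 completes the proof. ∎

The weight $\omega$ in the definition of $V$ is essentially forced. Suppose that some rule guarantees an error of at most $\mathbb E_f[c(\omega)(h-I)^2]$ for all samplers and all $h$. Proposition 2.1, with $f=g$ and $M=1/w$, shows that $c(w)\ge w/n$ for every $w\in(0,1]$. For $n\ge10$, the choice $c(w)=w/(n-1)$ is attained.

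Unlike the estimators of [2] and [3], $\delta^{SN}$ is generally biased. The bias can be removed by sample splitting, an idea that goes back to Mickey [10] for ratio estimators. Let $S_j$ and $T_j$ be the sums of $\omega_i$ and of $\omega_ih(z_i)$ over cycle $j$. With $k=\lfloor(n-1)/2\rfloor$ and indices taken modulo $n$, define
$$\delta_j=\frac{T_{j+1}+\dots+T_{j+k}}{S_{j+1}+\dots+S_{j+k}},\qquad \delta^{U}=\frac1n\sum_{j=1}^n\big\{T_j+(1-S_j)\delta_j\big\}.$$
Running sums compute $\delta^U$ in $O(N)$ operations. Like $\delta^{SN}$, it does not require the value of $\rho$.

**Proposition 2.4. –** *For $n\ge21$, every sampler and every $h$ with $V<\infty$, the estimator $\delta^U$ is unbiased and $\operatorname{var}(\delta^U)\le V/(n-3)$.*

*Proof.* – Write $\delta^U-I=n^{-1}\sum_jW_j$, where
$$W_j=A_j+(1-S_j)(\delta_j-I),\qquad A_j=T_j-IS_j .$$
Here $A_j$ and $1-S_j$ are the sums over cycle $j$ of $Y(z_i)$ and of $\mathbb I_{u_i\le\omega_i}-\omega_i$. These two summands are centred and uncorrelated, and a cycle has mean length $1/\rho$. By Wald's identities, $A_j$ and $1-S_j$ are centred and uncorrelated, with variances $V$ and $1-\beta$.

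The variable $\delta_j$ is independent of cycle $j$, and is distributed as $\delta^{SN}$ with $k\ge10$ acceptances. So $W_j$ is centred given all the other cycles, and by (2.11),
$$\mathbb E[W_j^2]\le V\Big(1+\frac1{k-1}\Big).$$

Let $i\ne j$. Since $2k<n$, either $W_i$ does not involve cycle $j$, or $W_j$ does not involve cycle $i$. Hence $\mathbb E[W_iW_j]=0$. Finally, $k-1\ge(n-4)/2\ge(n-3)/3$, so
$$\operatorname{var}(\delta^U)\le\frac Vn\Big(1+\frac3{n-3}\Big)=\frac V{n-3}.\qquad∎$$

**3. Size of the gain.–** For $n\ge10$, the asymptotic variance formula thus becomes a rigorous bound once $n$ is replaced by $n-1$. By (2.10), even a rule tailored to the sampler can lower $C(\delta^{SN})$ only by a relative amount $O(n^{-2})$. These are worst-case statements. Another rule may do better for a particular integrand, and we do not claim that $\delta^{SN}$ dominates $\delta^{AR}$ for every $h$.

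The first example below compares the earlier estimators with the optimum. The other two show that the stopping rule matters and that some restriction on $n$ is needed.

**Example 3.1. –** Take the sampler of [2], with a Student $\mathcal T_3$ target, a Cauchy proposal and $M=3\sqrt3/4$. Under $f$, the variable $c=3/(3+x^2)$ is $\mathcal Be(3/2,1/2)$, so
$$\mathbb E_f[c]=3/4,\qquad \mathbb E_f[c^2]=5/8,\qquad \mathbb E_f[1/c]=2 .$$
Moreover, $\omega=\frac89c(3-2c)$. For $h_1(x)=x$ and $h_2(x)=x^2$, this gives
$$V(h_1)=\tfrac83\,\mathbb E_f[(3-2c)(1-c)]=\tfrac43,\qquad V(h_2)=8\,\mathbb E_f\Big[\frac{(3-2c)(1-2c)^2}c\Big]=16 .$$

Both $\delta^{IAR}$ and $\delta^{RB}$ coincide with $\delta^{AR}$ when $t=0$. That event has probability $\rho^n$, and on it the $z_i$ are i.i.d. with density $f$. Any rule with this property therefore has mean squared error at least $\rho^n\operatorname{var}_f(h)/n$. Since $\operatorname{var}_f(h_2)=\infty$,
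$$C(\delta^{AR})=C(\delta^{IAR})=C(\delta^{RB})=\infty$$
for this sampler and every $n$.

| | $n$ | 10 | 25 | 50 | 75 |
|---|---|---|---|---|---|
| $\delta^{AR}$ | $h_1$ | .300 | .120 | .060 | .040 |
| $\delta^{SN}$, at most | $h_1$ | .149 | .0556 | .0273 | .0181 |
| $\delta^{AR},\delta^{IAR},\delta^{RB}$ | $h_2$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| $\delta^{SN}$, at most | $h_2$ | 1.78 | .667 | .327 | .217 |
| $\gamma_n/(n-1)$ | | 10.1% | 0.81% | 0.16% | 0.07% |

Table 3.1. – Exact mean squared errors and the bounds $V/(n-1)$, rounded upwards. The last row bounds the relative excess of $C(\delta^{SN})$ over $\inf_\delta C(\delta)$, for any sampler.

**Example 3.2. –** With a fixed number $l$ of proposals, the self-normalised estimator satisfies no bound of the form (1.1) uniformly over samplers, even when $\rho\ge1/2$. Let $g$ be uniform on $[0,1]$, let $\omega=1$ on one half and $\omega=\epsilon$ on the other, and let $f\propto\omega g$. If $h$ is the indicator of the second half, then $I=\epsilon/(1+\epsilon)$ and $V\le2\epsilon^2$. All $l$ proposals fall in the second half with probability $2^{-l}$, so the mean squared error is at least $2^{-l}(1+\epsilon)^{-2}$. Its ratio to $V$ is unbounded as $\epsilon\to0$.

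**Example 3.3. –** For $n=2,3,4$, some samplers have $C(\delta^{SN})>1/(n-1)$. Let $f$ be uniform on $[0,1]$, let $\omega=1$ on $[0,\alpha]$ and $\omega=\epsilon$ on $(\alpha,1]$, and let $g\propto f/\omega$. Take $h=0$ on $[0,\alpha]$ and $h=\pm1$ on the two halves of $(\alpha,1]$.

Then $I=U=\bar Y=0$, so $\Lambda=q(\epsilon)V$. By Lemma 1.1 and Fatou's lemma,
$$\liminf_{\epsilon\to0}C(\delta^{SN})\ge F(\alpha):=n\int_0^\infty\frac{s\,(1-\alpha+\alpha e^{-s})^n}{\{1+(1-\alpha)s\}^{n+1}}\,ds,$$
and $F(0)=1/(n-1)$. Put $J_k=\int_0^\infty e^{-s}(1+s)^{-k}ds$, so that $J_{k+1}=(1-J_k)/k$. Differentiation under the integral sign gives
$$(n-1)F'(0)=2-n+n^2(n-1)(J_n-J_{n+1}).$$
For $n=2,3,4$, this equals $4-6J_1$, $12J_1-7$ and $6-10J_1$, respectively. All three are positive, since $J_1=0.5963\ldots$ is the Euler–Gompertz constant. It remains to choose $\alpha$ small, and then $\epsilon$ small.

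The least $n_0\ge2$ such that (2.11) holds for all $n\ge n_0$ therefore lies between 5 and 10. We have not determined it.

**Références bibliographiques**

[1] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso et A.M. Stuart, Importance sampling: intrinsic dimension and computational cost, *Statistical Science*, 32, 2017, p. 405–431.

[2] G. Casella et C.P. Robert, *Recyclage dans les méthodes d'acceptation-rejet*, Technical report BU-1281-M, Cornell University, 1995.

[3] G. Casella et C.P. Robert, Rao-Blackwellisation of sampling schemes, *Biometrika*, 83, 1996, p. 81–94.

[4] G. Casella et C.P. Robert, Post-processing accept-reject samples: recycling and rescaling, *Journal of Computational and Graphical Statistics*, 7, 1998, p. 139–157.

[5] Y. Chen, Another look at rejection sampling through importance sampling, *Statistics and Probability Letters*, 72, 2005, p. 277–283.

[6] G. Deligiannidis, P.E. Jacob, E.M. Khribch et G. Wang, On importance sampling and independent Metropolis–Hastings with an unbounded weight function, arXiv:2411.09514.

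[7] K. Łatuszyński, B. Miasojedow et W. Niemiro, Nonasymptotic bounds on the mean square error for MCMC estimates via renewal techniques, arXiv:1101.5837.

[8] P. Mathé et E. Novak, Simple Monte Carlo and the Metropolis algorithm, *Journal of Complexity*, 23, 2007, p. 673–696.

[9] L. Mendo, Asymptotically optimum estimation of a probability in inverse binomial sampling under general loss functions, arXiv:1001.3084.

[10] M.R. Mickey, Some finite population unbiased ratio and regression estimators, *Journal of the American Statistical Association*, 54, 1959, p. 594–612.

[11] Z. Tan, Monte Carlo integration with acceptance-rejection, *Journal of Computational and Graphical Statistics*, 15, 2006, p. 735–752.

[12] Y.-X. Wang, A. Agarwal et M. Dudík, Optimal and adaptive off-policy evaluation in contextual bandits, *International Conference on Machine Learning*, 2017, arXiv:1612.01205.
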